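# Low Frequency Estimation of a Clayton Lévy Copula with Unknown Margins

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a two dimensional Lévy process with unknown triplet, observed at the times $1,\dots,n$. In the presence of a Brownian part, the marginal Lévy measures can in general be estimated only at a logarithmic rate. We show that the dependence structure of the jumps can nevertheless be estimated exponentially better.

Suppose that the Lévy copula belongs to the Clayton family on a square $[a,b]^2$. Suppose further that the marginal tail integrals are Hölder continuous, of any fixed positive order, on the corresponding intervals, and that the triplet obeys a weak moment bound. Then the minimax risk $\mathcal R_n$ for the Lévy copula on the square satisfies
$$-\log \mathcal R_n\asymp\sqrt{\log n}.$$
If the jumps are uniformly bounded, then
$$-\log \mathcal R_n\asymp \frac{\log n}{\log\log n}.$$
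The second statement remains true for positive jumps whose Lévy copula is Clayton everywhere. Hence no polynomial rate is possible even in that model. The upper bounds also hold for the logistic and the Dirichlet family. For the Hüsler–Reiss family, in contrast, the risk is at least a negative power of $\log n$, even for bounded jumps.

The proof rests on the fact that the Clayton parameter is determined by the exponent of a complex branch point. We show that the unobservable fluctuations of the margins cannot change this exponent.

**Keywords:** Lévy copula, low frequency data, semiparametric estimation, minimax rate, analytic continuation

**MSC 2020 Classification:** 60G51, 62G20, 62H05, 62M05

## 1 Introduction

Let $(X_t)_{t\ge0}$ be a two dimensional Lévy process with triplet $T=(\Sigma,\nu,\alpha)$, and suppose that $X_1,\dots,X_n$ are observed. Palmes [15] studied how well the dependence structure of the jumps can be recovered from such data. Allowing for a Brownian part, he obtained a logarithmic rate. We ask whether a parametric model for the dependence alone removes this barrier, while the margins stay nonparametric.

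### 1.1 Lévy copulas with unknown margins

For $x,y>0$ define the tail integrals
$$U(x,y)=\nu([x,\infty)\times[y,\infty)),\qquad U_1(x)=\nu([x,\infty)\times\mathbb R),\qquad U_2(y)=\nu(\mathbb R\times[y,\infty)).$$
By Kallsen and Tankov [11], there is a Lévy copula $\mathfrak C$ with $U(x,y)=\mathfrak C(U_1(x),U_2(y))$. The standard parametric example is the Clayton family
$$\mathfrak C_\theta(u,v)=(u^{-\theta}+v^{-\theta})^{-1/\theta},\qquad\theta>0 .$$

For ordinary copulas and direct observations, unknown margins do not affect the rate $\sqrt n$, cf. Genest, Ghoudi and Rivest [8]. For Lévy copulas, Esmaeili and Klüppelberg [6] treat parametric margins and directly observed large jumps. Bücher and Vetter [2] treat the nonparametric problem at high frequency.

At low frequency the jumps are hidden by the Brownian part, and the problem resembles Gaussian deconvolution, cf. Fan [7] and Neumann and Reiß [14]. Palmes [15] assumes positive jumps, more than eight moments, differentiable marginal tail integrals and a Fourier decay condition. He estimates $\mathfrak C$ on compact squares with the error $(\log\log n)^9/\sqrt{\log n}$. Fitting $\mathfrak C_\theta$ to his estimator gives the same bound for $\theta$. We know of no published better bound for unknown, possibly light tailed margins.

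The margins themselves remain logarithmically hard in the Clayton model (Proposition 4.3), and $\nu$ depends on them nonlinearly. It is therefore not clear that anything can be gained. Rates between logarithmic and polynomial are familiar from the deconvolution of analytic densities, cf. Butucea and Tsybakov [3]. In our setting, however, $\nu$ need not even have a density.

### 1.2 Organization of this paper

In *Section 2* we introduce a minimum distance estimator in the spirit of [14], and collect what the observations reveal about $\nu$.

*Section 3* contains the main result. The class $\mathcal P$ considered there is defined by three conditions:

- a moment bound of arbitrarily small order;
- a Hölder bound for $U_1$ and $U_2$ on intervals which they map onto $[a,b]$;
- the identity $\mathfrak C=\mathfrak C_\theta$ on $[a,b]^2$, with $\theta$ in a compact interval.

The matrix $\Sigma$ is unknown, and jumps of both signs and of any Blumenthal–Getoor index are allowed. Write
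$$\mathcal R_n(\mathcal M)=\inf_{\widehat{\mathfrak C}_n}\ \sup_{T\in\mathcal M}E_T\sup_{a\le u,v\le b}|\widehat{\mathfrak C}_n(u,v)-\mathfrak C(u,v)|$$
for the minimax risk over a class $\mathcal M$. For the Clayton family and large $n$, Theorems 3.10 and 3.11 give
$$e^{-C\sqrt{\log n}}\le\mathcal R_n(\mathcal P)\le e^{-c\sqrt{\log n}}. \tag{1.1}$$
The upper bound holds for every family satisfying Assumptions 3.1. All lower bounds in this paper require the constant $L$ that bounds the class to be sufficiently large.

The idea of the proof is as follows. Suppose that two triplets fit the data. We show that their copula densities, in suitable coordinates, are related up to an exponentially small error by two differential operators of high order, one in each variable. The main step is to prove that the coefficients of these operators are holomorphic on a large complex domain, although the margins are rough. Such operators cannot change the monodromy of the Clayton density around its branch curve, and this monodromy determines $\theta$ locally.

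In *Section 4* we turn to bounded jumps. Let $\mathcal P_{\rm bd}\subseteq\mathcal P$ be the corresponding class. Let $\mathcal P_0\subseteq\mathcal P_{\rm bd}$ consist of the triplets with positive jumps, $\Sigma=\mathrm{Id}$, and the parametric Lévy copula everywhere. For the Clayton family and large $n$, Theorems 4.1 and 4.2 give
$$n^{-C/\log\log n}\le\mathcal R_n(\mathcal P_0)\le\mathcal R_n(\mathcal P_{\rm bd})\le n^{-c/\log\log n}. \tag{1.2}$$

*Section 5* shows that these rates do not follow merely from the model being parametric. For the Hüsler–Reiss family [10], used for example in the stable processes of [1], Theorem 5.1 gives
$$\mathcal R_n(\mathcal P_0)\ge c(\log n)^{-13}. \tag{1.3}$$

We do not determine the constants in the exponents of (1.1) and (1.2), or the best power in (1.3). The lower bound in (1.1) uses jumps of both signs and the freedom outside the square. For unbounded positive jumps, or for unbounded jumps with a Lévy copula that is Clayton everywhere, we only show that the risk lies between $n^{-C/\log\log n}$ and $e^{-c\sqrt{\log n}}$.

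### 1.3 Notations

We write $\varphi=e^\Psi$ for the characteristic function of $X_1$, where
$$\Psi(z)=-\tfrac12\langle z,\Sigma z\rangle+i\langle z,\alpha\rangle+\int\big(e^{i\langle z,x\rangle}-1-i\langle z,x\rangle 1_{|x|\le1}\big)\,\nu(dx).$$
Objects belonging to a second triplet $\widetilde T$ carry a tilde. The symbols $C\ge1$ and $c,\vartheta\in(0,1)$ denote constants which may change from line to line. They depend only on the quantities fixed in the assumptions, and any further dependence is shown by an index. For $f\in\mathcal C^N(\mathbb R)$ put
$$\|f\|_N=\sum_{j=0}^N\frac{\|f^{(j)}\|_\infty}{j!}.$$
This norm is submultiplicative, and so is its analogue on an interval. The open disc with centre $s$ and radius $r$ is $D(s,r)$. Three classical facts from analysis are collected in the Appendix.

## 2 Some preliminary considerations

Fix $p\in(0,1]$ and $L\ge1$.

**Assumptions 2.1.** The triplet satisfies $\|\Sigma\|+|\alpha|+\int|x|^2\wedge|x|^p\,\nu(dx)\le L$.

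All triplets in this section satisfy Assumptions 2.1. By the Lévy–Itô decomposition and the formula for $\Psi$,
$$E|X_1|^p\le C,\qquad|\Psi(z)|\le C(1+|z|^2). \tag{2.1}$$

Let $\widehat\varphi_n$ be the empirical characteristic function of the increments, and put
$$d(\varphi,\widetilde\varphi)^2=\int_{\mathbb R^2}|\varphi(z)-\widetilde\varphi(z)|^2e^{-|z|^2}dz .$$
Given a class $\mathcal M$ of triplets, fix a $d$-dense sequence in $\mathcal M$. Let $\widehat T_n$ be its first member with
$$d(\widehat\varphi_n,\varphi_{\widehat T_n})\le\inf_{T\in\mathcal M}d(\widehat\varphi_n,\varphi_T)+n^{-1/2}. \tag{2.2}$$
This estimator is measurable. Since $E_T\,d(\widehat\varphi_n,\varphi_T)^2\le\pi/n$, the triangle inequality and Markov's inequality give
$$\sup_{T\in\mathcal M}P_T\big(d(\varphi_{\widehat T_n},\varphi_T)>n^{-1/4}\big)\le Cn^{-1/2}. \tag{2.3}$$

**Lemma 2.2.** *If $\delta$ is small enough and $d(\varphi,\widetilde\varphi)\le\delta$, then*
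$$|\Psi(z)-\widetilde\Psi(z)|\le e^{-R},\qquad|z|\le R, \tag{2.4}$$
*with $R=c\sqrt{\log(1/\delta)}$. If $\nu$ and $\widetilde\nu$ are concentrated on $\{|x|\le L\}$, then (2.4) holds with $R=c\log(1/\delta)/\log\log(1/\delta)$.*

*Proof.* By (2.1), $\varphi$ and $\widetilde\varphi$ are uniformly Hölder continuous of order $p$. If $|\varphi-\widetilde\varphi|(z)=\tau$, the difference is therefore at least $\tau/2$ on a disc of radius $c\tau^{1/p}\le1$. Hence
$$\delta^2\ge c\,\tau^{2+2/p}e^{-(|z|+1)^2}.$$
Together with $|\varphi(z)|\ge e^{-C(1+|z|^2)}$, this gives $|\widetilde\varphi/\varphi-1|\le\delta^{p/3}$ for $|z|\le c\sqrt{\log(1/\delta)}$. Both exponents are continuous and vanish at zero. Thus $|\Psi-\widetilde\Psi|\le2\delta^{p/3}$ on this disc, which proves the first claim.

For bounded jumps, fix a unit vector $e$. The function $F(\xi)=(\Psi-\widetilde\Psi)(\xi e)$ is entire and bounded by $Ce^{C|\xi|}$. Its Taylor polynomial $F_m$ of degree $m$ satisfies $|F-F_m|(\xi)\le(C|\xi|/m)^m$ for $|\xi|\le m/2$.

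Choose $m=\lfloor c\log(1/\delta)/\log\log(1/\delta)\rfloor$ such that $2\delta^{p/3}\le m^{-m}$. Then $|F_m|\le(C/m)^m$ on $[-1,1]$. Chebyshev's growth bound for polynomials yields $|F(\xi)|\le(C|\xi|/m)^m$ for real $1\le|\xi|\le m/2$. Therefore $|F|\le e^{-m}$ on $[-cm,cm]$. ∎

**Lemma 2.3.** *For every $\kappa\in(0,1)$ there are $c_\kappa,R_\kappa>0$ with the following property. If (2.4) holds with $R\ge R_\kappa$, and $N=\lfloor c_\kappa R\rfloor$, then*
$$\Big|\int f(x_1)g(x_2)\,(\nu-\widetilde\nu)(dx)\Big|\le\kappa^N$$
*for all $f,g$ supported in $[1/L,L]$ with $\|f\|_N,\|g\|_N\le1$.*

*Proof.* Write $f(x_1)g(x_2)=\int e^{i\langle z,x\rangle}F(z)\,dz$. Integration by parts gives $|F(z)|\le C\min\{1,(2N/|z|)^N\}$. The function $f(x_1)g(x_2)$ vanishes near the origin. For $N\ge5$, Fubini's theorem therefore shows that its $\nu$-integral equals $\int\Psi F$.

By (2.1) and (2.4), the difference in question is at most
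$$CR^2e^{-R}+CR^4(2N/R)^N .$$
It suffices to choose $c_\kappa\le\kappa/4$ with $\kappa^{c_\kappa}\ge e^{-1/2}$, and then $R_\kappa$ large. ∎

The next lemma is used in all lower bounds. Put $p_0=2+4/p$ and $R_n=p_0\sqrt{\log n}$.

**Lemma 2.4.** *Let $\Sigma=\widetilde\Sigma=\mathrm{Id}$ and $|\Psi-\widetilde\Psi|\le n^{-p_0}$ on $\{|z|\le R_n\}$. Then the laws of $(X_1,\dots,X_n)$ under $T$ and $\widetilde T$ have total variation distance at most $C/n$.*

*Proof.* We have $|\varphi-\widetilde\varphi|\le e^{-|z|^2/2}\min\{2,|\Psi-\widetilde\Psi|\}$. Hence the two densities of $X_1$ differ uniformly by at most $Cn^{-p_0}$. Integrate this bound over $\{|x|\le n^{2/p}\}$ and use (2.1) on the complement. The $L^1$ distance is at most $Cn^{-2}$, and the claim follows by subadditivity. ∎

In this situation, Le Cam's two point bound applies. For large $n$, no estimator of a functional has a risk below one quarter of the distance between its two values under both triplets.

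## 3 Semiparametric low frequency Lévy copula estimation

### 3.1 The Assumptions

Fix $0<a<b<\infty$, $\beta\in(0,1]$ and a compact interval $\Theta$ of positive length.

**Assumptions 3.1.** The family $(\mathfrak C_\theta)_{\theta\in\Theta}$ has the following properties on $[a,b]^2$.

(i) $\mathfrak C_\theta(u,v)$ is Lipschitz continuous in $\theta$, uniformly in $(u,v)$.

(ii) It has the density
$$c_\theta(u,v)=\partial_u\partial_v\mathfrak C_\theta(u,v)=\rho_\theta(u)\rho_\theta(v)\,\big(A_\theta(u)+A_\theta(v)\big)^{-\gamma(\theta)} .$$
Here $\rho>0$, $A>0$ and $\partial_uA\ne0$ are continuous functions of $(\theta,u)$.

(iii) $\gamma$ is positive and continuous, and $|\gamma(\theta)-\gamma(\widetilde\theta)|\ge c|\theta-\widetilde\theta|$.

**Example 3.2.** The following families satisfy Assumptions 3.1 for every compact interval $\Theta$ in the indicated range. In the last row, $\mathrm B$ is the beta function.

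| Family | Density $c_\theta(u,v)$ | $\gamma(\theta)$ |
|---|---|---|
| Clayton, $\theta>0$ | $(1+\theta)(uv)^{-\theta-1}(u^{-\theta}+v^{-\theta})^{-2-1/\theta}$ | $2+1/\theta$ |
| logistic, $\theta>1$ | $(\theta-1)(uv)^{\theta-1}(u^\theta+v^\theta)^{-2+1/\theta}$ | $2-1/\theta$ |
| symmetric Dirichlet, $\theta>0$ | $(uv)^\theta(u+v)^{-2\theta-1}/\mathrm B(\theta,\theta+1)$ | $2\theta+1$ |

Under Assumptions 3.1, the restriction of $\mathfrak C_\theta$ to $(a,b)^2$ determines $\theta$. Indeed, $\ell=\partial_u\partial_v\log c_\theta$ is positive and satisfies $\partial_u\partial_v\log\ell=2\ell/\gamma(\theta)$ in the sense of distributions.

**Assumptions 3.3.** There are $\theta=\theta(T)\in\Theta$ and compact intervals $J_1,J_2\subseteq[1/L,L]$ such that

(i) $U_k(J_k)=[a,b]$ and $|U_k(x)-U_k(x')|\le L|x-x'|^\beta$ for $x,x'\in J_k$, $k=1,2$;

(ii) $U(x,y)=\mathfrak C_\theta(U_1(x),U_2(y))$ for $(x,y)\in J_1\times J_2$.

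We consider three classes:

- $\mathcal P$ consists of the triplets satisfying Assumptions 2.1 and 3.3.
- $\mathcal P_{\rm bd}$ requires in addition that $\nu$ is concentrated on $\{|x|\le L\}$.
- $\mathcal P_0$ requires moreover that $\nu$ is concentrated on $[0,\infty)^2$, that $\Sigma=\mathrm{Id}$, and that (ii) holds for all $x,y>0$.

Every triplet treated in [15] whose Lévy copula belongs to the family lies in $\mathcal P$, with $\beta=p=1$ and some $L$.

### 3.2 Passing to the copula scale

Assumptions 3.1 are in force up to and including Theorem 3.10. After changing $\rho_\theta$, we may assume $A_\theta((a+b)/2)=1$. Choose $r\in(0,1/2]$ such that all $A_\theta^{-1}$ map $I=[1-r,1+r]$ into one compact subset of $(a,b)$. Put $I_0=[1-r/2,1+r/2]$.

For $T\in\mathcal P$, let $Q_k(u)$ be the smallest $x\in J_k$ with $U_k(x)=u$. Define on $I$
$$q_k=Q_k\circ A_\theta^{-1},\qquad w=(\rho_\theta\circ A_\theta^{-1})\,|(A_\theta^{-1})'| .$$
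The functions $q_k$ are strictly monotone, in the same direction for all $T$. We take them to be increasing; otherwise reflect the axes.

**Definition 3.4.** A *chart* is a pair $(q,w)$ of measurable functions $q:I\to[-L_1,L_1]$ and $w:I\to[1/L_1,L_1]$ with
$$q(s)-q(s')\ge L_1^{-1}(s-s')^{1/\beta},\qquad s>s'.$$
It defines the averages
$$S_fh=\int_If(q(s))h(s)w(s)\,ds .$$
Two charts are *$\kappa$-close* if $\widetilde q(s)\le q(s+\kappa)$ and $q(s)\le\widetilde q(s+\kappa)$ whenever $s,s+\kappa\in I$.

For a suitable constant $L_1$, both $(q_1,w)$ and $(q_2,w)$ are charts, and $1/L_1\le\gamma\le L_1$. We denote their averages by $S$ and $S'$.

By Assumptions 3.3, the measure $\nu$ agrees in the interior of $J_1\times J_2$ with the image of $c_\theta(u,v)\,du\,dv$ under $(Q_1,Q_2)$. Let $f$ and $g$ be continuous and supported in $[q_1(1-r),q_1(1+r)]$ and $[q_2(1-r),q_2(1+r)]$, respectively. Then
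$$\int f(x_1)g(x_2)\,\nu(dx)=S_fS'_gK,\qquad K(s,t)=(s+t)^{-\gamma}, \tag{3.1}$$
where $S$ acts on $s$ and $S'$ on $t$.

**Lemma 3.5.** *For every $\kappa>0$ there is $\delta>0$ with the following property. If $T,\widetilde T\in\mathcal P$ and $d(\varphi,\widetilde\varphi)\le\delta$, then $|\gamma-\widetilde\gamma|\le1/2$ and the charts of $T$ and $\widetilde T$ are $\kappa$-close in both coordinates.*

*Proof.* Consider sequences $T_m,\widetilde T_m\in\mathcal P$ whose distance tends to zero. By (2.1) we may pass to a subsequence along which both laws of $X_1$ converge weakly, necessarily to the same limit. By Sato [17, Theorem 8.7], both Lévy measures converge, away from the origin, to one Lévy measure. Denote its tail integrals by $U^\infty$ and $U^\infty_k$. We may also assume that the parameters converge to $\theta$ and $\widetilde\theta$, and that the endpoints of all intervals $J_k$, $\widetilde J_k$ converge.

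By the Hölder bound, $U_k^\infty$ is continuous in the interior of each of the two limit intervals, and it decreases there from $b$ to $a$. Hence $O_k=\{a<U_k^\infty<b\}$ lies in both interiors and is mapped onto $(a,b)$. On $O_1\times O_2$ we obtain
$$U^\infty=\mathfrak C_\theta(U_1^\infty,U_2^\infty)=\mathfrak C_{\widetilde\theta}(U_1^\infty,U_2^\infty),$$
so $\theta=\widetilde\theta$.

By monotonicity, both sequences of marginal tail integrals converge uniformly on compact subsets of $O_k$. Consequently $U_{k,m}(\widetilde q_{k,m}(s))$ and $U_{k,m}(q_{k,m}(s))$ both converge to $A_\theta^{-1}(s)$, uniformly on $I$. Since $A_\theta^{-1}$ is strictly monotone and $U_{k,m}$ is monotone, the charts are eventually $\kappa$-close. The lemma follows by contradiction. ∎

### 3.3 Local averages of holomorphic functions

Put
$$\Omega=\{e^z:|z|<2\}.$$
The compact set $\overline\Omega+I$ does not meet $(-\infty,0]$. Fix $r_1\in(0,r/4]$ so small that the open $2r_1$-neighbourhood $V$ of $I$ in $\mathbb C$ satisfies
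$$\overline V\subseteq\Omega,\qquad(\overline\Omega+\overline V)\cap(-\infty,0]=\emptyset .$$
Powers are principal powers, and $\|h\|$ is the supremum of $|h|$ on $V$.

The first lemma says that the averages $S_f$ control a holomorphic function. It is essential that the exponent $B$ does not depend on the window size $\epsilon$. We test against a polynomial with the same sign changes, a device known from the Sturm–Hurwitz theorem, cf. [5].

**Lemma 3.6.** *There is a constant $B\ge1$, and for every $\epsilon\in(0,r_1/8]$ a constant $C_\epsilon\ge1$, such that the following holds. Let $(q,w)$ be a chart, $N\ge1$ and $s_0\in I_0$. Let $h$ be holomorphic on $D(s_0,r_1)$ with $|h|\le1$. Then there is a real function $f$, supported in $[q(s_0-2\epsilon),q(s_0+2\epsilon)]$, with*
$$\|f\|_\infty\le1,\qquad\|f\|_N\le C_\epsilon^N,\qquad|S_fh|\ge L_1^{-1}\epsilon\,|h(s_0)|^B .$$

*Proof.* We may assume $h(s_0)=e^{-\tau}>0$. Replacing $h$ by $(h(s)+\overline{h(\bar s)})/2$, we may also assume that $h$ is real on the real axis.

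Let $s_1,\dots,s_Z$ be its zeros in $[s_0-2\epsilon,s_0+2\epsilon]$, listed with multiplicity. Jensen's formula gives $Z\log(r_1/2\epsilon)\le\tau$, and hence
$$Z\log(1/\epsilon)\le C\tau. \tag{3.2}$$

Put $\ell=\epsilon^{1/\beta}/L_1$. Enlarge $[q(s_0-\epsilon),q(s_0+\epsilon)]$ by $\ell/2$ on both sides. Convolve its indicator with $N+1$ centred uniform densities on intervals of length $\ell/(N+1)$, cf. [9, Section 1.4]. The result $\chi$ has values in $[0,1]$, equals one on the original interval and has the required support. Moreover $\|\chi^{(j)}\|_\infty\le(2(N+1)/\ell)^j$ for $j\le N$, so $\|\chi\|_N\le e^{2(N+1)/\ell}$. Define
$$f(x)=\chi(x)\prod_{j=1}^Z\frac{x-q(s_j)}{2L_1+1}.$$
Each linear factor has norm $\|\cdot\|_N$ at most one on $[-L_1,L_1]$. This proves the first two bounds.

Since $q$ is strictly increasing, $f(q(s))h(s)$ does not change sign. Jensen's inequality yields
$$|S_fh|\ge\frac{2\epsilon}{L_1}\exp\bigg(\frac1{2\epsilon}\int_{s_0-\epsilon}^{s_0+\epsilon}\Big(\log|h(s)|+\sum_{j=1}^Z\log\frac{|q(s)-q(s_j)|}{2L_1+1}\Big)ds\bigg).$$
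By Lemma A.2, applied on $D(s_0,2\epsilon)$, the mean of $\log|h|$ is at least $-C\tau$. The mean of $\log|s-s_j|$ is at least $\log\epsilon-1$. By the definition of a chart, each of the other $Z$ means is therefore at least $-C\log(1/\epsilon)$. Now (3.2) completes the proof. ∎

Given two charts, let $\mathcal T_N$ be the set of real $f$ with $\|f\|_N\le1$ whose support lies in both $[q(1-r),q(1+r)]$ and $[\widetilde q(1-r),\widetilde q(1+r)]$. Define the seminorm
$$\Delta(h,\widetilde h)=\sup_{f\in\mathcal T_N}|S_fh-\widetilde S_f\widetilde h|$$
on pairs of functions. By duality, Lemma 3.6 allows us to imitate point evaluations.

**Lemma 3.7.** *Let the two charts be $r/8$-close, and let $N\ge1$, $\eta\in(0,1)$ and $\lambda=C^N\eta^{1-B}$. For every $t_0\in I_0$ there is $g\in\mathcal T_N$ such that*
$$|F(t_0)-\lambda S_gF|\le\eta\|F\|$$
*for all bounded holomorphic functions $F$ on $V$.*

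*Proof.* Let $H$ be the real Hilbert space of square integrable holomorphic functions on $V$ that are real on $I$. Put $|F|_*=\sup_{g\in\mathcal T_N}|S_gF|$. We have $|F|\le C\|F\|_H$ on $D(t_0,r_1)$.

Apply Lemma 3.6 with $\epsilon=r_1/8$. By closeness, the resulting function lies in $C_\epsilon^N\mathcal T_N$. Thus $|F(t_0)|^B\le C^N|F|_*\|F\|_H^{B-1}$, and therefore
$$|F(t_0)|\le\eta\|F\|_H+C^N\eta^{1-B}|F|_* .$$
The set of functionals $\{C^N\eta^{1-B}S_g:g\in\mathcal T_N\}$ is convex and symmetric. By the separation theorem, the evaluation at $t_0$ has distance at most $\eta$ from its closure.

Finally, write a general $F$ as $F_1+iF_2$ with $F_j\in H$ and $\|F_j\|_H\le C\|F\|$. The claim follows after replacing $\eta$ by $c\eta$. ∎

### 3.4 Removing the margins

We now consider two charts for the first coordinate, with $S,\widetilde S,\mathcal T_N,\Delta$, and two for the second, with $S',\widetilde S',\mathcal T_N',\Delta'$. Let $K=(s+t)^{-\gamma}$ and $\widetilde K=(s+t)^{-\widetilde\gamma}$ with $\gamma,\widetilde\gamma\in[1/L_1,L_1]$.

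We say that **$H(\kappa,N)$** holds if both pairs of charts are $\kappa$-close and
$$|S_fS'_gK-\widetilde S_f\widetilde S'_g\widetilde K|\le\kappa^N,\qquad f\in\mathcal T_N,\ g\in\mathcal T_N'.$$
This condition becomes stronger as $\kappa$ decreases. The next proposition is the central step. It replaces the two rough margins in one coordinate by a differential operator with holomorphic coefficients.

**Proposition 3.8.** *Suppose that both pairs of charts are $r/8$-close. For every $N\ge1$ there is an operator*
$$\mathcal Gh(s)=\sum_{i=0}^{N-1}G_i(s)\frac{h^{(i)}(s)}{i!},$$
*whose coefficients are holomorphic on $\Omega$ and bounded there by $C^N$, with the following property.*

*For every $\zeta\in(0,1)$ there is $\kappa(\zeta)\in(0,r/8]$, not depending on $N$, the charts or the exponents, such that $H(\kappa(\zeta),N)$ implies*
$$|\widetilde h(s)-\mathcal Gh(s)|\le\zeta^N,\qquad s\in I_0,$$
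*for all holomorphic $h,\widetilde h$ on $V$ with $\|h\|,\|\widetilde h\|\le1$ and $\Delta(h,\widetilde h)\le\kappa(\zeta)^N$.*

*Proof.* **Step 1.** *An invertible matrix of derivatives.* Put $t_j=1+jr/(2N)$ and
$$M^0(s)_{ij}=\frac{\partial_s^iK(s,t_j)}{i!}=\binom{-\gamma}{i}(s+t_j)^{-\gamma-i},\qquad0\le i,j<N,\quad s\in\Omega .$$
Up to two diagonal factors with entries of modulus between $c^N$ and $C^N$, this is the Vandermonde matrix of the points $y_j=1/(s+t_j)$. These points are bounded and satisfy $|y_j-y_l|\ge c|j-l|/N$. Hence
$$\prod_{l\ne j}|y_j-y_l|\ge c^N\,\frac{j!\,(N-1-j)!}{N^{N-1}}\ge c^N ,$$
with a smaller $c$ on the right. The entries of the inverse Vandermonde matrix are the coefficients of the Lagrange polynomials. It follows that $\|M^0(s)^{-1}\|\le C_1^N$ on $\Omega$.

**Step 2.** *The operator.* Apply Lemma 3.7 in the second coordinate, with $\eta=C_2^{-N}$, at the points $t_j$. This gives $g_j\in\mathcal T_N'$ and $\lambda\le C^N$. Define
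$$h_j(s)=\lambda S'_{g_j}K(s,\cdot),\qquad\widetilde h_j(s)=\lambda\widetilde S'_{g_j}\widetilde K(s,\cdot).$$
These functions are holomorphic on $\Omega$ and bounded by $C^N$.

Let $M(s)_{ij}=h_j^{(i)}(s)/i!$. For $s\in\Omega$, the functions $t\mapsto\partial_s^iK(s,t)/i!$ are holomorphic on $V$ and bounded by $C_3^N$, where $C_3$ does not depend on $C_2$. Lemma 3.7 thus gives $|M(s)_{ij}-M^0(s)_{ij}|\le(C_3/C_2)^N$.

Fix $C_2$ so large that $M(s)$ is invertible on $\Omega$ with $\|M(s)^{-1}\|\le2C_1^N$. Then
$$G_i(s)=\sum_j\widetilde h_j(s)\,(M(s)^{-1})_{ji}$$
is holomorphic on $\Omega$ and bounded by $C^N$. No constant so far depends on $\zeta$.

**Step 3.** *The error.* Let $\epsilon\le r_1/8$ and $\kappa=\epsilon^2/C_\epsilon$, and assume $H(\kappa,N)$. Then $\Delta(h_j,\widetilde h_j)\le\lambda\kappa^N$.

Let $\|h\|,\|\widetilde h\|\le1$, $\Delta(h,\widetilde h)\le\kappa^N$ and $s_0\in I_0$. Put
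$$b_j=\sum_i(M(s_0)^{-1})_{ji}\frac{h^{(i)}(s_0)}{i!},\qquad e=h-\sum_jb_jh_j,\qquad\widetilde e=\widetilde h-\sum_jb_j\widetilde h_j .$$
Then $e$ has a zero of order at least $N$ at $s_0$, and $\widetilde e(s_0)=\widetilde h(s_0)-\mathcal Gh(s_0)$. Cauchy's estimates give $|b_j|\le C^N$. Hence, with $C_4$ independent of $\epsilon$,
$$\|e\|,\|\widetilde e\|\le C_4^N,\qquad\Delta(e,\widetilde e)\le C_4^N\kappa^N .$$

Apply Lemma 3.6 to the chart $(\widetilde q,\widetilde w)$ and the function $C_4^{-N}\widetilde e$. Since $\kappa\le\epsilon$, the resulting $f$ is supported in $[q(s_0-3\epsilon),q(s_0+3\epsilon)]$, and $C_\epsilon^{-N}f\in\mathcal T_N$. By the Schwarz lemma, $|e(s)|\le C_4^N(3\epsilon/r_1)^N$ for $|s-s_0|\le3\epsilon$. Consequently
$$\frac{\epsilon}{L_1}\big|C_4^{-N}\widetilde e(s_0)\big|^B\le C_4^{-N}\big(|S_fe|+C_\epsilon^N\Delta(e,\widetilde e)\big)\le6\epsilon L_1\Big(\frac{3\epsilon}{r_1}\Big)^N+\epsilon^{2N}.$$
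Thus $|\widetilde e(s_0)|\le(C\epsilon^{1/B})^N$, where neither $C$ nor $B$ depends on $\epsilon$. It remains to choose $\epsilon$ with $C\epsilon^{1/B}\le\zeta$. ∎

### 3.5 The branch point

**Proposition 3.9.** *There is a constant $\kappa>0$ such that, for every $N\ge1$, the condition $H(\kappa,N)$ implies*
$$|\sin\pi(\gamma-\widetilde\gamma)|\le2^{-N}.$$

*Proof.* **Step 1.** *Removing both margins.* Let $\mathcal G$ be the operator of Proposition 3.8. Let $\mathcal G'$, with coefficients $G_j'$, be the operator obtained by exchanging the coordinates. For $\zeta\in(0,1)$ put $\kappa_1=\kappa(\zeta)$ and $\kappa=\min\{\kappa_1,\kappa(\kappa_1)\}$, and assume $H(\kappa,N)$.

For $g\in\mathcal T_N'$, the functions $h=S'_gK$ and $\widetilde h=\widetilde S'_g\widetilde K$ of the variable $s$ are bounded on $V$ by $C$. They satisfy $\Delta(h,\widetilde h)\le\kappa^N$. Proposition 3.8, with $\kappa_1$ in place of $\zeta$, gives
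$$\big|\widetilde S'_g\widetilde K(s,\cdot)-S'_g(\mathcal GK)(s,\cdot)\big|\le C\kappa_1^N,\qquad s\in I_0 .$$
In other words, $\Delta'\big(\mathcal GK(s,\cdot),\widetilde K(s,\cdot)\big)\le C\kappa_1^N$ for each $s\in I_0$. Both functions of $t$ are holomorphic on $V$ and bounded by $C^N$. After division by $C^N$, Proposition 3.8 applies in the second coordinate. It yields
$$|\widetilde K(s,t)-\mathcal G'\mathcal GK(s,t)|\le(C\zeta)^N,\qquad s,t\in I_0. \tag{3.3}$$

**Step 2.** *Restriction to a curve.* Put $s=e^z$, $t=e^{-z}$ and $\omega(z)=s+t=2\cosh z$. For real $z$, the product $\omega^{\gamma+2N}\,\mathcal G'\mathcal GK$ equals
$$F(z)=\sum_{i,j<N}G_i(e^z)\,G_j'(e^{-z})\binom{-\gamma}{i+j}\binom{i+j}{i}\,\omega(z)^{2N-i-j}.$$
All powers of $\omega$ in this sum are positive integers. Hence $F$ is holomorphic on the whole disc $D(0,2)$, and it is bounded there by $C^N$. By (3.3),
$$\big|\omega(z)^{2N+\gamma-\widetilde\gamma}-F(z)\big|\le(C\zeta)^N,\qquad z\in[-r/4,r/4]. \tag{3.4}$$

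**Step 3.** *Monodromy.* The only zeros of $\omega$ in $D(0,2)$ are the simple zeros $\pm i\pi/2$. Fix a loop in $D(0,2)\setminus\{\pm i\pi/2\}$, based at $0$, which winds once around $i\pi/2$ and not around $-i\pi/2$.

The difference in (3.4) continues analytically to the universal cover of this punctured disc. It is bounded by $C^N$ on a fixed relatively compact domain that contains the interval and the lifted loop. By Lemma A.1, it is at most $(C\zeta^\vartheta)^N$ at both ends of the lifted loop.

Along the loop, $F$ returns to its initial value, while the first term is multiplied by $e^{2\pi i(\gamma-\widetilde\gamma)}$. Subtracting the two values gives
$$\big|1-e^{2\pi i(\gamma-\widetilde\gamma)}\big|\,2^{2N+\gamma-\widetilde\gamma}\le2(C\zeta^\vartheta)^N .$$
The constants $C$ and $\vartheta$ do not depend on $\zeta$. The claim follows by choosing $\zeta$ small. ∎

We can now prove the main result.

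**Theorem 3.10.** *Let the family satisfy Assumptions 3.1. Let $\widehat T_n$ be the estimator (2.2) for $\mathcal M=\mathcal P$, and put $\widehat\theta_n=\theta(\widehat T_n)$. Then, for all large $n$,*
$$\sup_{T\in\mathcal P}E_T\Big(|\widehat\theta_n-\theta|+\sup_{a\le u,v\le b}|\mathfrak C_{\widehat\theta_n}(u,v)-\mathfrak C(u,v)|\Big)\le e^{-c\sqrt{\log n}}.$$

*Proof.* Let $\kappa$ be the constant of Proposition 3.9. Suppose that $T,\widetilde T\in\mathcal P$ and $d(\varphi,\widetilde\varphi)\le n^{-1/4}$. For large $n$, Lemma 3.5 shows that their charts are $\kappa$-close and that $|\gamma-\widetilde\gamma|\le1/2$.

By Lemma 2.2, the bound (2.4) holds with $R=c\sqrt{\log n}$. Lemma 2.3 and (3.1) then give $H(\kappa,N)$ with $N=\lfloor c_\kappa R\rfloor$. Proposition 3.9 and Assumptions 3.1 (iii) yield
$$|\theta-\widetilde\theta|\le C2^{-N}\le Ce^{-cR}. \tag{3.5}$$
Take $\widetilde T=\widehat T_n$, and use (2.3), the boundedness of $\Theta$ and Assumptions 3.1 (i). ∎

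### 3.6 Optimality

For the Clayton family, $\mathfrak C_\theta(a,a)=a2^{-1/\theta}$ has a positive derivative in $\theta$. It therefore suffices to separate the parameters in the lower bounds. From now on, "$L$ large" means large in terms of $a$, $b$ and $\Theta$.

**Theorem 3.11.** *For the Clayton family, $L$ large and all large $n$,*
$$\mathcal R_n(\mathcal P)\ge e^{-C\sqrt{\log n}}.$$
*This holds even if $\Sigma$ and both marginal Lévy measures are known.*

*Proof.* **Step 1.** *The first triplet.* Fix $\theta$ in the interior of $\Theta$. Start from the Lévy measure on $(0,\infty)^2$ with Lévy copula $\mathfrak C_\theta$ and $U_k(x)=x^{-3/2}$. Let $J=[b^{-2/3},a^{-2/3}]$, and choose $J^*=[x_*,x^*]\subset(0,\infty)$ with $J$ in its interior.

Replace the part of the measure on $(0,x_*)\times J^*$ by a product measure. Its second factor is the second marginal of that part. Its first factor is the probability density proportional to $(1+|x|)^{-3}$ on $(-\infty,x_*)$. This changes neither $U_2$, nor $U_1(x)$ and $U(x,y)$ for $x\ge x_*$.

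The resulting measure $\nu$ has, on $\mathbb R\times J^*$, a density of at least $c(1+|x_1|)^{-l}$ for some integer $l\ge3$. Put $T=(\mathrm{Id},\nu,0)$. Then $T\in\mathcal P$.

**Step 2.** *A sequence with a gap.* Let $m=\lceil x^*R_n\rceil$. Fix a smooth, even, $2\pi$-periodic function $\psi\ge0$ that vanishes on $[-1,1]$ and is at least one on $[2,2\pi-2]$. By Lemma A.3, the Toeplitz matrix of its Fourier coefficients, with indices in $\{-m,\dots,m\}$, has smallest eigenvalue at least $c^m$.

Hence there is a trigonometric polynomial $P$ of degree $m$, with real coefficients bounded by $C^m$, such that the Fourier coefficients $b_j$ of $\psi P$ satisfy $b_0=1$ and $b_j=0$ for $1\le|j|\le m$. Moreover,
$$|b_j|\le C^m(1+|j|)^{-l},\qquad\sum_jb_je^{ij\xi}=0\quad\text{for }|\xi|\le1 .$$

**Step 3.** *The second triplet.* Let $\chi$ be smooth, supported in the interior of $J^*$ and equal to one on $J$. Put
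$$D(x,y)=\chi(x)\chi(y)\,(\mathfrak C_{\theta+\delta}-\mathfrak C_\theta)(x^{-3/2},y^{-3/2}),\qquad D^*(x,y)=\sum_jb_jD(x-j/R_n,y).$$
Define $\widetilde\nu=\nu+\partial_1\partial_2D^*\,dx$. The perturbation is supported in $\mathbb R\times J^*$, and its density is bounded by $\delta C^m(1+|x_1|)^{-l}$. For $\delta=C_1^{-m}$ with $C_1$ large, we thus have $\nu/2\le\widetilde\nu\le3\nu/2$.

The perturbation has vanishing marginals, and it changes $U$ by $D^*$. By the gap in the sequence $(b_j)$, we have $D^*=D$ on $J^2$. Hence $\widetilde\nu$ satisfies Assumptions 3.3 with parameter $\theta+\delta$.

The Fourier transform of the perturbation vanishes for $|z_1|\le R_n$. After adjusting the drift, $\Psi=\widetilde\Psi$ on $\{|z|\le R_n\}$. Lemma 2.4 completes the proof, since $m\le C\sqrt{\log n}$. ∎

## 4 The bounded jump case

**Theorem 4.1.** *Let the family satisfy Assumptions 3.1, and use the estimator (2.2) for $\mathcal M=\mathcal P_{\rm bd}$. Then the bound of Theorem 3.10 holds over $\mathcal P_{\rm bd}$ with right-hand side $n^{-c/\log\log n}$.*

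*Proof.* By the second part of Lemma 2.2, the bound (3.5) now holds with $R=c\log n/\log\log n$. ∎

For the converse we may not leave the Clayton family anywhere, so a change of $\theta$ has to be compensated by a margin. We do this by matching moments, a familiar method for Gaussian mixtures, cf. Wu and Yang [18].

The margin is chosen so that its graph is a set of stable uniqueness for holomorphic functions of two variables. That real curves can be non-pluripolar goes back to Diederich and Fornæss [4]. We use an elementary Lipschitz example.

**Theorem 4.2.** *For the Clayton family, $L$ large and all large $n$,*
$$\mathcal R_n(\mathcal P_0)\ge n^{-C/\log\log n}.$$
*This holds even if the second margin is known.*

*Proof.* **Step 1.** *Reduction to moments.* Fix $\theta$ in the interior of $\Theta$ and put $\Lambda=2b$. Let $Q_2(v)=1-(v/\Lambda)^\theta$ on $[0,\Lambda]$. Let $Q:[0,\Lambda]\to[0,1]$ be a bijection with slopes between $-2/\Lambda$ and $-1/(4\Lambda)$. Extend both functions by zero.

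For $\theta'\in\Theta$, let $\nu$ be the image of $c_{\theta'}(u,v)\,du\,dv$ on $(0,\infty)^2$ under $(Q,Q_2)$, with the origin removed. This is a measure on $[0,1]^2$ with mass at most $2\Lambda$ and Lévy copula $\mathfrak C_{\theta'}$. Choose the drift so that
$$\Psi(z)=-\tfrac12|z|^2+\int e_z(x)\,\nu(dx),\qquad e_z(x)=e^{i\langle z,x\rangle}-1-i\langle z,x\rangle. \tag{4.1}$$
The triplet belongs to $\mathcal P_0$. Put $m=\lceil3p_0\log n/\log\log n\rceil$ and
$$\mathbf M(\theta',Q)=\Big(\int x_1^ix_2^j\,d\nu\Big)_{1\le i\le m,\ 0\le j\le m}.$$
The moments with $i=0$ and $j\ge1$ depend only on $Q_2$. Suppose that two such triplets have the same $\mathbf M$. Taylor's formula gives, for large $n$,
$$|\Psi-\widetilde\Psi|(z)\le C\,\frac{(2|z|)^m}{m!}\le n^{-p_0},\qquad|z|\le R_n ,$$
so Lemma 2.4 applies. It remains to find $Q_1$ and $\widetilde Q_1$ with $\mathbf M(\theta,Q_1)=\mathbf M(\theta+C^{-m},\widetilde Q_1)$.

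**Step 2.** *The second coordinate.* For a real polynomial $P$ of degree at most $m$, let $|P|_1$ be the sum of the absolute values of its coefficients. Put
$$H_P(u)=\int_0^\infty P(Q_2(v))\,c_\theta(u,v)\,dv .$$
We claim that
$$\sup_{a\le u\le b}|H_P(u)|\ge c^m|P|_1. \tag{4.2}$$

Put $\gamma_0=1+1/\theta$ and $s=(u/\Lambda)^\theta$. Since $\partial_u\mathfrak C_\theta(u,v)=(1+(u/v)^\theta)^{-\gamma_0}$, integration by parts gives
$$H_P=P(0)+\int_0^1P'(1-t)\,t^{\gamma_0}(s+t)^{-\gamma_0}\,dt .$$
This is holomorphic for $s\notin(-\infty,0]$. Moreover $dH_P/ds=-\gamma_0s^{-\gamma_0-1}Z(1/s)$, where
$$Z(y)=\int_0^1P'(1-t)\,t^{\gamma_0}(1+ty)^{-\gamma_0-1}\,dt$$
is holomorphic on $\mathbb C\setminus(-\infty,-1]$.

Let $|P|_1=1$, and suppose that the supremum in (4.2) is $\tau\le1$. Apply Lemma A.1 first to $H_P$ and then to $Z$. This gives $|Z|\le C^m\tau^\vartheta$ on $D(0,1/2)$. The Taylor coefficients of $Z$ at zero now show that
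$$\Big|\int_0^1P'(1-t)\,t^{\gamma_0+l}\,dt\Big|\le C^m\tau^\vartheta,\qquad0\le l<m .$$
Taking a linear combination gives $\int_0^1P'(1-t)^2t^{\gamma_0}dt\le C^m\tau^\vartheta$. By Lemma A.3, $|P'|_1^2\le C^m\tau^\vartheta$. Finally, $|P(0)|\le\tau+C|P'|_1$ and $1\le|P(0)|+|P'|_1$. Hence $\tau\ge c^m$, which is (4.2).

**Step 3.** *The first margin.* The Cantor set
$$\mathcal E=\Big\{\sum_{j\ge1}\epsilon_j100^{-j}:\epsilon_j\in\{0,1\}\Big\}$$
has positive Hausdorff dimension, and hence positive logarithmic capacity. Comparing decimal digits shows that $\chi(e+10e')=e$, for $e,e'\in\mathcal E$, is well defined and $2$-Lipschitz. Extend $\chi$ to a $2$-Lipschitz function that vanishes outside $[0,1]$, and put
$$Q_1(u)=1-\frac u\Lambda-\frac{b-a}{4\Lambda}\,\chi\Big(\frac{u-a}{b-a}\Big).$$
Its slopes lie between $-3/(2\Lambda)$ and $-1/(2\Lambda)$. Its graph over $[a,b]$ contains an invertible affine image of $\mathcal E\times\mathcal E$.

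**Step 4.** *The derivative of $\mathbf M$ is onto.* Let $\mathcal L$ be the space of Lipschitz functions vanishing outside $(a,b)$, with the Lipschitz constant as norm. Let $\mathbf D$ be the derivative of $\psi\mapsto\mathbf M(\theta,Q_1+\psi)$ at $0\in\mathcal L$.

For a real array $\lambda=(\lambda_{ij})$ with $\sum|\lambda_{ij}|=1$, put $P_i(y)=\sum_j\lambda_{ij}y^j$. Then
$$\langle\lambda,\mathbf D\psi\rangle=\int_a^b\psi(u)\,W(u,Q_1(u))\,du,\qquad W(u,x)=\sum_{i=1}^mi\,x^{i-1}H_{P_i}(u).$$
The function $W$ is holomorphic on $\{|\arg u|<\min(1,1/\theta)\}\times\mathbb C$, and it is bounded by $C^m$ on each fixed compact subset. By (4.2) and Cauchy's estimates, its supremum on $[a,b]\times\{|x|=1\}$ is at least $c^m$.

Lemma A.1 and Step 3 now give $\sup_{a\le u\le b}|W(u,Q_1(u))|\ge c^m$. This function of $u$ has Lipschitz constant at most $C^m$. It therefore has constant sign and modulus at least $c^m$ on an interval of length $c^m$. A tent function $\psi$ of norm one on that interval satisfies $|\langle\lambda,\mathbf D\psi\rangle|\ge c^m$.

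By the separation theorem, the image of the unit ball of $\mathcal L$ under $\mathbf D$ contains a ball of radius $c^m$. Choosing preimages of the coordinate vectors, we obtain a linear right inverse $\mathbf R$ of $\mathbf D$ with $\|\mathbf R\|\le C^m$.

**Step 5.** *The nonlinear equation.* By homogeneity, $\int_0^\infty|\partial_{\theta'}c_{\theta'}(u,v)|\,dv\le C$, uniformly in $u$ and $\theta'$. Hence $\mathbf M(\theta',Q_1+\psi)$ and its derivative in $\psi$ are $C^m$-Lipschitz in $(\theta',\psi)$ on $\Theta\times\{\|\psi\|\le1/(4\Lambda)\}$. Consider the map
$$y\mapsto y-\mathbf M(\theta+\delta,Q_1+\mathbf Ry)+\mathbf M(\theta,Q_1).$$
Its derivative has norm at most $C^m(\delta+|y|)$, and its value at zero has norm at most $C^m\delta$.

Choose first $C_1$ and then $C_2$ large, and put $\delta=C_2^{-m}$. The map is then a contraction of the ball $\{|y|\le C_1^{-m}\}$ into itself, and $\|\mathbf Ry\|\le1/(4\Lambda)$ on this ball. Its fixed point $y$ provides $\widetilde Q_1=Q_1+\mathbf Ry$. ∎

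The margins do not share the fast rate of the dependence parameter.

**Proposition 4.3.** *For the Clayton family, $L$ large and all large $n$,*
$$\inf_{\widehat U_1}\ \sup_{T\in\mathcal P_0}E_T\sup_{1/L\le x\le L}|\widehat U_1(x)-U_1(x)|\ge(\log n)^{-2}.$$
*This holds even if $\theta$ and the second margin are known.*

*Proof.* We use Step 1 of the preceding proof with $Q(u)=1-u/\Lambda$. Divide $[a,b]$ into $l=m(m+1)+1$ equal intervals. Let $\psi_1,\dots,\psi_l$ be the tent functions of slope $1/(4\Lambda)$ on these intervals, and put $\psi_y=\sum_jy_j\psi_j$.

The map $y\mapsto\mathbf M(\theta,Q+\psi_y)$ is continuous from the boundary of $[-1,1]^l$ to $\mathbb R^{l-1}$. By the Borsuk–Ulam theorem, it takes the same value at some pair $\pm y$. The inverse functions of $Q+\psi_y$ and $Q-\psi_y$ differ somewhere in $[1/L,L]$ by at least $c/m^2$. Since $m=o(\log n)$, Lemma 2.4 gives the claim. ∎

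**Remark 4.4.** If both margins are known, the Clayton parameter can be estimated at the rate $\sqrt n$ in $\mathcal P_0$. Indeed,
$$\int x_1^2x_2^2\,d\nu=4\iint xy\,\mathfrak C_\theta(U_1(x),U_2(y))\,dx\,dy$$
is a fourth order cumulant of $X_1$, and it has a positive derivative in $\theta$. The loss of a polynomial rate in Theorem 4.2 is thus caused by the single unknown margin.

## 5 The Hüsler–Reiss case

Let $\xi_\theta$ be normal with mean $\theta/2$ and variance $\theta>0$. The Hüsler–Reiss Lévy copula $\mathfrak C_\theta$ is the distribution function of the image of $e^t\,dt\otimes P(\xi_\theta\in d\xi)$ under $(t,\xi)\mapsto(e^t,e^{t+\xi})$. We have $\mathfrak C_\theta(a,a)=2a\Phi(-\sqrt\theta/2)$, where $\Phi$ is the standard normal distribution function. It again suffices to separate the parameters.

Here a change of $\theta$ acts as a heat flow. Fine oscillations of a margin can imitate this flow.

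**Theorem 5.1.** *For the Hüsler–Reiss family with $\Theta\subset(0,\infty)$, $L$ large and all large $n$,*
$$\mathcal R_n(\mathcal P_0)\ge c(\log n)^{-13}.$$

*Proof.* Fix $\theta$ in the interior of $\Theta$. Put $m=\lceil\log n\rceil$, $\ell=m^{-2}$, $\eta=\ell/16$ and $\delta=m^{-13}$.

**Step 1.** *Oscillating margins.* Let $\pi\ge1/(4\eta)$ be a probability density on $[-\eta,\eta]$. Let $\psi$ be the even, $\ell$-periodic function whose value at $t\in[0,\ell/2]$ is the $2t/\ell$-quantile of $\pi$. It is $1/2$-Lipschitz, and its values over one period have distribution $\pi$.

Put $\sigma(t)=1/(1+e^t)$. Let $\nu$ be the image of $e^t\,dt\otimes P(\xi_\theta\in d\xi)$ under
$$(t,\xi)\mapsto\big(\sigma(t+\psi(t)),\sigma(t+\xi)\big).$$
With the exponent (4.1), this defines a triplet in $\mathcal P_0$ with parameter $\theta$. Denote its exponent by $\Psi_{\theta,\pi}$.

For real $y$ and $\xi$, the function
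$$F(t,y,\xi)=e^t\,e_z\big(\sigma(t+y),\sigma(t+\xi)\big)$$
is holomorphic on $|\Im t|\le1$. It is bounded there by $Ce^{C|z|+2|y|+2|\xi|-|\Re t|}$. By Poisson summation, for $|y|\le\eta$,
$$\ell\sum_{j\in\mathbb Z}F(t_0+j\ell,y,\xi)=\int F(t,y,\xi)\,dt+O\big(e^{C|z|+2|\xi|-1/\ell}\big).$$
Put $y=\psi(t_0)$, and average over $t_0\in[0,\ell]$ and over $\xi$. This gives
$$\Psi_{\theta,\pi}(z)=-\tfrac12|z|^2+\int\Gamma_\theta(y)\pi(y)\,dy+O\big(e^{C|z|-m^2}\big), \tag{5.1}$$
where
$$\Gamma_\theta(y)=e^{-y}E\,F_0(\xi_\theta-y),\qquad F_0(\xi)=\int F(t,0,\xi)\,dt .$$

Under the weight $e^{-\xi_\delta}$, the variable $-\xi_\delta$ has the original law of $\xi_\delta$. Therefore
$$\Gamma_{\theta+\delta}(y)=E\,\Gamma_\theta(y+\xi_\delta). \tag{5.2}$$
As a Gaussian convolution, $\Gamma_\theta$ is entire, and it is bounded by $Ce^{C|z|+3|\Re y|}$ on $|\Im y|\le1$. For real $y$, it thus differs from its Taylor polynomial of degree $m$ at zero by at most
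$$Ce^{C|z|+3|y|}\,|y|^{m+1}. \tag{5.3}$$

**Step 2.** *Matching moments.* Let $Y$ have the uniform density $\pi_0$ on $[-\eta,\eta]$ and be independent of $\xi_\delta$. With the Legendre polynomials $P_j$, put
$$\pi_1(y)=\frac1{2\eta}\sum_{j=0}^m(2j+1)\,E\Big[P_j\Big(\frac{Y+\xi_\delta}\eta\Big)\Big]P_j\Big(\frac y\eta\Big),\qquad|y|\le\eta .$$
Its moments of orders $0,\dots,m$ are those of $Y+\xi_\delta$.

Markov's inequality for derivatives of polynomials gives $|P_j(x+h)-P_j(x)|\le e^{m^2|h|}-1$ for $|x|\le1$ and $j\le m$. Since $EP_j(Y/\eta)=0$ for $j\ge1$, we obtain
$$|2\eta\pi_1-1|\le Cm^4\sqrt\delta/\eta\le Cm^{-1/2}.$$
So $\pi_1$ is admissible in Step 1 for large $n$.

The integral of $|y|^{m+1}e^{3|y|}$ is at most $(C/m^2)^m$, both under $\pi_1$ and under the law of $Y+\xi_\delta$. Combining (5.1), (5.2) and (5.3), we get for large $n$
$$|\Psi_{\theta+\delta,\pi_0}(z)-\Psi_{\theta,\pi_1}(z)|\le Ce^{C|z|}\big((C/m^2)^m+e^{-m^2}\big)\le n^{-p_0},\qquad|z|\le R_n .$$
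Lemma 2.4 proves the theorem. ∎

## Appendix

The first lemma is a standard form of the two constants theorem, cf. Ransford [16, Section 4.3].

**Lemma A.1.** *Let $W$ be a domain in a Riemann surface. Let $E,K\subset W$ be compact, where $E$ is not polar. There is $\vartheta=\vartheta(W,E,K)>0$ such that*
$$\sup_K|F|\le\big(\sup_E|F|\big)^\vartheta$$
*for every holomorphic $F$ on $W$ with $|F|\le1$.*

*The same holds for a domain $W\subseteq\mathbb C^2$ and $E=E_1\times E_2$, if $E_1,E_2\subset\mathbb R$ are compact sets of positive capacity and $W$ contains the convex hull of $E$.*

For the second statement, apply the first in each variable on a product neighbourhood of the convex hull. This gives the bound on an open set, from which it propagates to $K$ along finitely many polydiscs.

**Lemma A.2.** *If $h$ is holomorphic on $D(0,1)$, $|h|\le1$ and $h(0)\ne0$, then*
$$\int_{-1/2}^{1/2}\log|h(x)|\,dx\ge C\log|h(0)|$$
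*with an absolute constant $C$.*

*Proof.* By the Riesz representation, $-\log|h|$ is the sum of a nonnegative harmonic function and the Green functions $G(\cdot,z_j)$ at the zeros $z_j$. It suffices to bound the integral of each summand by a constant times its value at zero.

For the harmonic function, and for $|z_j|\ge3/4$, this follows from Harnack's inequality. For $|z_j|<3/4$, the integral is bounded by an absolute constant, while $G(0,z_j)\ge\log(4/3)$. ∎

The last lemma is classical. Its first part follows by expansion in Legendre polynomials. Its second part is a special case of Turán's lemma, cf. Nazarov [13].

**Lemma A.3.** *Fix an interval $J$ of positive length. There is $C_J$ such that every polynomial $P$ of degree at most $m$, $m\ge1$, satisfies $|P|_1\le C_J^m\|P\|_{L^2(J)}$. The same holds for trigonometric polynomials of degree at most $m$.*

Background on the Borsuk–Ulam theorem, used in Proposition 4.3, can be found in Matoušek [12].

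## References

[1] F. Brück, S. Engelke and S. Volgushev. Graph structure learning for stable processes. arXiv:2601.06264, 2026.

[2] A. Bücher and M. Vetter. Nonparametric inference on Lévy measures and copulas. *Ann. Statist.* 41 (2013), 1485–1515.

[3] C. Butucea and A. B. Tsybakov. Sharp optimality in density deconvolution with dominating bias. I. *Theory Probab. Appl.* 52 (2008), 24–39.

[4] K. Diederich and J. E. Fornæss. A smooth curve in $\mathbb C^2$ which is not a pluripolar set. *Duke Math. J.* 49 (1982), 931–936.

[5] A. Eremenko and D. Novikov. Oscillation of Fourier integrals with a spectral gap. *J. Math. Pures Appl.* 83 (2004), 313–365.

[6] H. Esmaeili and C. Klüppelberg. Two-step estimation of a multivariate Lévy process. *J. Time Series Anal.* 34 (2013), 668–690.

[7] J. Fan. On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.* 19 (1991), 1257–1272.

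[8] C. Genest, K. Ghoudi and L.-P. Rivest. A semiparametric estimation procedure of dependence parameters in multivariate families of distributions. *Biometrika* 82 (1995), 543–552.

[9] L. Hörmander. *The Analysis of Linear Partial Differential Operators I.* Springer, 1983.

[10] J. Hüsler and R.-D. Reiss. Maxima of normal random vectors: between independence and complete dependence. *Statist. Probab. Lett.* 7 (1989), 283–286.

[11] J. Kallsen and P. Tankov. Characterization of dependence of multidimensional Lévy processes using Lévy copulas. *J. Multivariate Anal.* 97 (2006), 1551–1572.

[12] J. Matoušek. *Using the Borsuk–Ulam Theorem.* Springer, 2003.

[13] F. L. Nazarov. Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. *St. Petersburg Math. J.* 5 (1994), 663–717.

[14] M. H. Neumann and M. Reiß. Nonparametric estimation for Lévy processes from low-frequency observations. *Bernoulli* 15 (2009), 223–248.

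[15] C. Palmes. Low frequency Lévy copula estimation. arXiv:1409.8627, 2014.

[16] T. Ransford. *Potential Theory in the Complex Plane.* Cambridge University Press, 1995.

[17] K. Sato. *Lévy Processes and Infinitely Divisible Distributions.* Cambridge University Press, 1999.

[18] Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* 48 (2020), 1981–2007.
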